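# Sharp Filter Limits for the Frequency Overshoot of Lossy Radial Droop-Controlled Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossy radial microgrid without critical lines is small-signal stable however slow its droop filters are. This paper shows that the guarantee can conceal arbitrarily large transients, and determines their worst-case growth. We use the linearized angle model with constant voltages, heterogeneous inverters, and frequency-dependent and constant-power loads. Let $N$ bound the total damping in units of the smallest nonzero bus damping. Let $\beta\in(0,1)$ bound the asymmetry that losses induce between neighboring dynamic buses, and let $\ell$ be twice the product of the bounds on filter time constant and loop gain. Over such radial networks, the worst peak frequency deviation after a normalized load step is: (1) bounded independently of $N$ if $\ell<1$; (2) $N^{\kappa+o(1)}$ if $1<\ell<\beta^{-2}$; and (3) $e^{(g+o(1))N}$ if $\ell>\beta^{-2}$. Both exponents are explicit. The first two laws also hold when mesh networks are allowed. In the third regime mesh networks can be unstable, and uniform radial feeders amplify exponentially small perturbations to a fixed size in the nonlinear model.

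## 1. Introduction

Droop-controlled inverters pass their power measurements through low-pass filters. A slower filter rejects more noise but adds lag, so a designer needs to know how much lag a network tolerates. The question is hardest for distribution networks, where line resistance makes the linearized power flow nonsymmetric.

Al Maruf, Ostadijafari, Dubey and Roy [1] found that the answer depends on topology. Slow filters can destabilize a lossy mesh, whereas a lossy radial network without critical lines is stable for all filter time constants. Their simulations also showed transients worsening with lag, and they left the filter design problem open. For a radial network, stability imposes no limit on the filters, so any limit must come from the transient response.

Other work on lossy networks has mostly located eigenvalues. Skar [2] and Gholami and Sun [3] give a local stability condition on inertia and damping, whose uniform version is $\ell\le1$ in our notation. Kolchinsky, Ohga and Ito [5] proved the Uhl–Seifert ellipse conjecture [4] for Markov generators. When all buses have the same ratio of inertia to damping, their theorem gives stability for $\ell\le\beta^{-2}$. Kastendiek, Niehues and Hellmann [6] obtain further sufficient conditions from matrix phases. None of these results bounds the overshoot.

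Transients have been analyzed for lossless networks with proportional machines [7], and the effect of losses on the spread of fluctuations is studied in [8]. For chains of identical agents, exponential amplification under asymmetric coupling is known from vehicle platoons [9, 10] and from nonnormal Toeplitz matrices [11]. Our lower bound is a computation of that kind. To our knowledge, there has been no matching upper bound that covers arbitrary branching, heterogeneous parameters and all times.

As in [1], voltage magnitudes are constant, and we assume throughout that no line is critical. The contributions are as follows.

*1) Growth Law.* We find the two filter thresholds that separate bounded, polynomial and exponential worst-case overshoot in the linearized model, together with the exact exponents (Theorem 1).

*2) Design Bounds.* Below the second threshold, we give an explicit overshoot bound for every topology, uniform in time (Theorem 2). In this range the worst radial network has the same growth exponent as the worst mesh.

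*3) Fragility of Radial Feeders.* Above the second threshold, a uniform feeder attains the worst exponential rate (Theorems 3 and 4). Its exponential amplification persists in the nonlinear model, and under pure delays or other stable rational filters with the same mean lag (Corollaries 1 and 2).

The proofs adapt three classical ideas: two-point inequalities for Markov semigroups on $L^p$ [12], Thomée's contour shifts for maximum-norm stability [13], and the LeVeque–Trefethen proof of the Kreiss matrix theorem [14]. Here the exponent $p$ varies with frequency, and for radial networks the weights are also adapted to the solution.

## 2. Modeling

### 2.1 Microgrid Network

We use the model of [1] on a connected network:
$$
m_i\ddot\theta_i+d_i\dot\theta_i=P_i-\sum_{k\in adj(i)}\frac{V_iV_k}{R_{ik}^2+X_{ik}^2}\big(X_{ik}\sin(\theta_i-\theta_k)-R_{ik}\cos(\theta_i-\theta_k)\big). \tag{1}
$$
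Here $R_{ik}+jX_{ik}$ is the line impedance and $P_i$ is a constant injection. There are three kinds of bus.

- An inverter bus has $m_i=D_{R_i}T_{D_i}$ and $d_i=D_{R_i}+D_{L_i}$, where $1/D_{R_i}$ is the droop gain, $T_{D_i}$ the filter time constant and $D_{L_i}$ the load damping.
- A frequency-dependent load bus has $m_i=0$ and $d_i>0$.
- A constant-power bus has $m_i=d_i=0$.

Buses with $d_i>0$ are called *dynamic*, and $n\ge1$ is their number.

At an equilibrium with angle differences $\delta_{ik}$, the linearized power flow is the directed Laplacian with weights
$$
w_{ik}=\frac{V_iV_k}{R_{ik}^2+X_{ik}^2}\big(X_{ik}\cos\delta_{ik}+R_{ik}\sin\delta_{ik}\big).
$$
The absence of critical lines means that all these weights are positive. The *asymmetry* of a line is
$$
\alpha_{ik}=\tfrac12\log\frac{w_{ik}}{w_{ki}}=\operatorname{artanh}\Big(\frac{R_{ik}}{X_{ik}}\tan\delta_{ik}\Big).
$$
A *section* is a simple path between two distinct dynamic buses whose interior buses, if any, are constant-power buses. Its asymmetry is the sum of the $\alpha_{ik}$ along it.

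Any positive weights on a tree can be realized. The ratios $R/X$ and the angles set the asymmetries, the impedance magnitudes set the scale, and the $P_i$ are chosen to make the angles an equilibrium.

### 2.2 Reduced Small-Signal Model

Let $L$ be the $n\times n$ Schur complement obtained by eliminating the constant-power buses from the Laplacian.

**Lemma 1:** *The matrix $L$ is the Laplacian of a connected graph with nonnegative weights. If every section has asymmetry in $[-a,a]$, then $|L_{ik}|\le e^{2a}|L_{ki}|$. If the network is also radial, there are numbers $\psi_i$ on the dynamic buses with*
$$
e^{2\psi_i}L_{ik}=e^{2\psi_k}L_{ki},\qquad |\psi_i-\psi_k|\le a\ \text{ if } L_{ik}\ne0,\qquad \max\psi-\min\psi\le an. \tag{2}
$$

**Proof:** Let $L_C$ be the block of the full Laplacian on the constant-power buses. By connectivity it is a nonsingular M-matrix, so its principal minors are positive. Elimination preserves zero row sums. The path expansion of cofactors [15] gives, for $i\ne k$,
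$$
-L_{ik}=\sum_{\pi}w(\pi)\,\frac{\det L_{C\setminus\pi}}{\det L_C}.
$$
The sum is over sections $\pi$ from $i$ to $k$, $w(\pi)$ is the product of the weights along $\pi$, and $L_{C\setminus\pi}$ omits the interior buses of $\pi$. Reversing $\pi$ leaves the determinant unchanged and changes $w(\pi)$ by a factor in $[e^{-2a},e^{2a}]$.

On a tree, choose $\psi$ with $\alpha_{ik}=\psi_k-\psi_i$ on every line. The first two statements in (2) follow from the expansion, and the third from connectivity. $\Box$

The frequency at a constant-power bus is a convex combination of the frequencies at dynamic buses, so we track only the latter.

### 2.3 Frequency Overshoot

Starting from equilibrium, change the injection at each dynamic bus by a step $d_ib_i$. Put $T_i=m_i/d_i$, $T=\operatorname{diag}(T_i)$ and $Q=\operatorname{diag}(d_i)^{-1}L$. The angle deviations satisfy
$$
T\ddot x+\dot x+Qx=b. \tag{3}
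$$
The frequency deviation is $\dot x(t)=\Omega(t)b$, where $\Omega$ has Laplace transform $H(s)^{-1}$ and
$$
H(s)=Q+sI+s^2T.
$$
All unmarked norms below are maximum norms or the matrix norms they induce. The *overshoot* is
$$
\Gamma=\sup_{t>0}\|\Omega(t)\|.
$$
Without filters, $\Omega(t)=e^{-tQ}$ is stochastic and $\Gamma=1$. Thus $\Gamma$ is the factor by which filtering enlarges the worst frequency excursion.

Fix $\tau,\gamma>0$ and $\beta=\tanh a\in(0,1)$. A microgrid is *admissible* if:

1. every filter time constant is at most $\tau$, so that $T_i\le\tau$;
2. every dynamic bus has loop gain $Q_{ii}\le\gamma$;
3. every section has asymmetry in $[-a,a]$.

For a section consisting of one line, the last condition reads $(R/X)|\tan\delta|\le\beta$. The *normalized lag* is
$$
\ell=2\gamma\tau.
$$
The *size* of a microgrid is $\sum_i d_i/\min_i d_i$, taken over dynamic buses. It is at least $n$, with equality for equal dampings. Let $\Gamma_{\rm rad}(N)$ be the supremum of $\Gamma$ over admissible radial microgrids of size at most $N$. Let $\Gamma_{\rm all}(N)$ be the same supremum over all topologies.

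## 3. Small-Signal Transient Analysis

### 3.1 The Growth Law

For $A>0$, put $B=\tanh A$, and let $\zeta\in[0,B)$ be the smallest nonnegative number with $\ell\zeta^2+\zeta+1\ge\ell B^2$. Define
$$
g_\ell(A)=\log\frac{1+B}{\sqrt{1-\zeta^2}+\sqrt{B^2-\zeta^2}},\qquad
\kappa_\ell=\sup_{A>a}\frac{g_\ell(A)}{2(A-a)}. \tag{4}
$$
Note that $g_\ell(A)\ge0$, with strict inequality exactly when $\ell B^2>1$.

**Theorem 1:** *Fix $\ell>0$ and $0<\beta<1$.*

*(i) If $\ell<1$, then $\Gamma_{\rm rad}(N)\le\Gamma_{\rm all}(N)\le46/(1-\ell)$ for all $N\ge1$.*

*(ii) If $1<\ell<\beta^{-2}$, then $0<\kappa_\ell\le\frac12$, and both $\Gamma_{\rm rad}(N)$ and $\Gamma_{\rm all}(N)$ equal $N^{\kappa_\ell+o(1)}$ as $N\to\infty$.*

*(iii) If $\ell>\beta^{-2}$, then $g_\ell(a)>0$ and $\Gamma_{\rm rad}(N)=e^{(g_\ell(a)+o(1))N}$ as $N\to\infty$. Moreover, $\Gamma_{\rm all}(N)=\infty$ for all large $N$.*

We first derive a dissipation inequality, then two upper bounds, and finally the networks that match them.

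### 3.2 A Weighted Dissipation Inequality

For $|\phi|<\pi/2$ and $u\ge0$, define $h$, $\Phi(u)\ge0$ and $f(u)$ by
$$
h=\cos\phi\Big(1+\frac{\tan^2\phi}{2\ell}\Big),\qquad
\cosh^2\Phi(u)=h^2\cosh^2u+\sin^2\phi,\qquad f(u)=u-\Phi(u). \tag{5}
$$
The function $\Phi$ is well defined because $h\ge\cos\phi$.

**Lemma 2:** *(a) The function $f$ is concave, satisfies $0\le f'\le1$ on $(0,\infty)$, and tends to $-\log h$ at infinity. If $h<1$, then $f'>0$.*

*(b) For every $A>0$, $\max_\phi f(A)=g_\ell(A)$.*

**Proof:** (a) Write $C=\cosh2u$. Then $\cosh2\Phi=c_1C+c_2$, where $c_1=h^2$ and $c_2=h^2+2\sin^2\phi-1$. We have $c_2\ge\sin^2\phi$ and $c_1+c_2\ge1$. Differentiation gives $\Phi'\ge0$ and
$$
\sinh^3(2\Phi)\,\Phi''=2c_1\Big[c_1c_2(C-1)^2+\big((c_1+c_2)^2-1\big)C\Big]\ge0.
$$
Hence $f$ is concave and $f'\le1$. Its limit follows from (5), and a concave function with a finite limit at infinity is nondecreasing. If $h<1$, then $\phi\ne0$, so $c_2>0$. The concavity is then strict, which forces $f'>0$.

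(b) By (4), the number $v=A-g_\ell(A)$ satisfies
$$
\cosh v=\sqrt{1-\zeta^2}\,\cosh A,\qquad \sinh v=\sqrt{B^2-\zeta^2}\,\cosh A. \tag{6}
$$
With $y=\tan^2\phi$,
$$
\begin{aligned}
\frac{\cosh^2\Phi(A)-\cosh^2v}{\cos^2\phi\,\cosh^2A}
&=\Big(1+\frac y{2\ell}\Big)^2-(1-\zeta^2)-y(B^2-\zeta^2)\\
&=\Big(\zeta-\frac y{2\ell}\Big)^2+\frac y\ell\big(\ell\zeta^2+\zeta+1-\ell B^2\big).
\end{aligned}
$$
By the choice of $\zeta$, this is nonnegative and vanishes at $y=2\ell\zeta$. Thus $\min_\phi\Phi(A)=v$. $\Box$

The following conventions apply until the end of Section 3.4. Fix an admissible microgrid and a number $\ell'>\ell$. Choose the unit of time so that $\gamma=\ell'/2$, which does not change $\Gamma$. Then
$$
0\le T_i\le1-\epsilon,\qquad \epsilon=1-\ell/\ell'.
$$
Put $\xi_0=\epsilon/20$. For $s=\xi+j\omega$ with $|\xi|\le\xi_0$, set
$$
\mu=1-2s=|\mu|e^{-j\phi},\qquad \Delta=\xi-2\xi^2+\tfrac12\epsilon\omega^2.
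$$
The quantities (5) are formed with this $\phi$ and with $\ell'$ in place of $\ell$. Write $q_{ik}=-Q_{ik}$ for $i\ne k$.

Let $x\in\mathbb C^n$, and assign a weight $G_i>0$ to each bus with $x_i\ne0$. We call the weights *compatible* with $x$ if, for every pair of such buses with $q_{ik}>0$,
$$
\Big|\,u-\log\frac{|x_i|}{|x_k|}\,\Big|\le\Phi(|u|),\qquad\text{where } u=\tfrac12\log\frac{G_iq_{ik}}{G_kq_{ki}}. \tag{7}
$$

**Lemma 3:** *For compatible weights, with sums over the buses where $x_i\ne0$,*
$$
\operatorname{Re}\sum_iG_i\,\frac{\mu\,(H(s)x)_i}{x_i}\ \ge\ \Delta\sum_iG_i. \tag{8}
$$

**Proof:** We split the network term as
$$
\operatorname{Re}\sum_iG_i\frac{e^{-j\phi}(Qx)_i}{x_i}
=-(h-\cos\phi)\sum_iG_iQ_{ii}+\sum_i\sum_{k\ne i}G_iq_{ik}\operatorname{Re}\Big(h-e^{-j\phi}\frac{x_k}{x_i}\Big).
$$
In the double sum, terms with $x_k=0$ are nonnegative. Group the others into pairs $(i,k)$ and $(k,i)$. Let $v=u-\log|x_i/x_k|$ and $\vartheta=\arg(x_k/x_i)$. Such a pair is a positive multiple of
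$$
h\cosh u-\operatorname{Re}\big[e^{-j\phi}\cosh(v+j\vartheta)\big]\ \ge\ h\cosh u-\sqrt{\cosh^2v-\sin^2\phi}.
$$
The right side is nonnegative by (5) and (7).

Since $|\mu|\gamma(h-\cos\phi)=\omega^2/(1-2\xi)$, the matrix $Q$ therefore contributes at least $-\frac{\omega^2}{1-2\xi}\sum G_i$ to (8). The remaining contribution of bus $i$ is $G_i$ times
$$
\operatorname{Re}\big[\mu(s+T_is^2)\big]=\xi-(2-T_i+2T_i\xi)\xi^2+(2-T_i+6T_i\xi)\omega^2.
$$
Finally, $2-T_i+2T_i\xi\le2$, and
$$
2-T_i+6T_i\xi-\frac1{1-2\xi}\ge\epsilon-10|\xi|\ge\frac\epsilon2. \qquad\Box
$$

**Lemma 4:** *Let $\sigma\ge0$.*

*(a) If $h\ge1$, then $\|e^{-\sigma\mu H(s)}\|\le e^{-\sigma\Delta}$.*

*(b) Let $a'\ge0$, $0<\eta\le1$ and $\nu_i>0$. Suppose that $\nu_iq_{ik}\le e^{2a'}\nu_kq_{ki}$ for all $i\ne k$, and that $f(u)\le\eta(u-a')$ for all $u\ge0$. Then*
$$
\|e^{-\sigma\mu H(s)}\|\le\Big(\frac{\sum_i\nu_i}{\min_i\nu_i}\Big)^{\eta/2}e^{-\sigma\Delta}.
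$$

**Proof:** (a) The logarithmic maximum norm of $-\mu H(s)$ is
$$
\max_i\Big\{|\mu|Q_{ii}(1-\cos\phi)-\operatorname{Re}\big[\mu(s+T_is^2)\big]\Big\}.
$$
Since $1\le h$, the estimates in the proof of Lemma 3 bound this by $-\Delta$.

(b) Put $p=2/\eta$ and $G_i=\nu_i|x_i|^p$. In (7) we then have $u=\alpha+\eta^{-1}\log|x_i/x_k|$ for some $|\alpha|\le a'$. The left side of (7) is
$$
|(1-\eta)u+\eta\alpha|\le|u|-\eta(|u|-a')\le\Phi(|u|).
$$
So these weights are compatible with every $x$. By Lemma 3, solutions of $dx/d\sigma=-\mu Hx$ satisfy
$$
\frac d{d\sigma}\sum_i\nu_i|x_i|^p\le-p\Delta\sum_i\nu_i|x_i|^p.
$$
Comparing this weighted norm with the maximum norm gives the claim. $\Box$

When either part applies and $\Delta>0$, the matrix $H(s)$ is invertible and
$$
H(s)^{-1}=\mu\int_0^\infty e^{-\sigma\mu H(s)}\,d\sigma. \tag{9}
$$

### 3.3 Upper Bound for General Topologies

**Theorem 2:** *Suppose that $\ell<\ell'$ and $1\le\ell'\le\beta^{-2}$. Then $\kappa_{\ell'}\le\frac12$, and every admissible microgrid of size at most $N$ satisfies*
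$$
\Gamma\le\frac{46\,\ell'^{\,2}}{\ell'-\ell}\,N^{\kappa_{\ell'}}.
$$

**Proof:** Write $\kappa=\kappa_{\ell'}$. Since $g_{\ell'}(a)=0$, Lemma 2 gives $f(a)\le0$ for every $\phi$. Hence $f(A)\le A-a$ for $A>a$, and $\kappa\le\frac12$.

*Step 1: a bound in the strip.* We claim that
$$
\|e^{-\sigma\mu H(s)}\|\le N^\kappa e^{-\sigma\Delta}\qquad(|\xi|\le\xi_0,\ \sigma\ge0). \tag{10}
$$
For $h\ge1$ this follows from Lemma 4(a). If $h<1$, then $f$ is eventually positive, so $\kappa>0$. Put $\eta=\min\{f'(a),2\kappa\}\in(0,1]$.

Concavity gives $f(u)\le f'(a)(u-a)$ for all $u\ge0$. For $u\le a$, this is at most $\eta(u-a)$. For $u>a$, we also have $f(u)\le g_{\ell'}(u)\le2\kappa(u-a)$. Thus $f(u)\le\eta(u-a)$ throughout. By Lemma 1, Lemma 4(b) applies with $\nu_i=d_i$ and $a'=a$, proving (10).

*Step 2: no poles in the open right half-plane.* By (10), $H(s)$ is invertible for $0<\xi\le\xi_0$. The same holds when $Q$ is replaced by $rQ$ with $0\le r\le1$. Zeros of $\det H$ with $\xi\ge0$ obey $|s|\le\|Q\|$, because $|s+T_is^2|\ge|s|$ there. At $r=0$ there are no zeros with $\xi>0$. By continuity of the zeros, there are none at $r=1$.

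*Step 3: a smoothed response.* Let $\tilde\Omega$ have Laplace transform $H(s)^{-1}/(1+2s)$. Invert on the line $\xi=\xi_0$ and insert (9):
$$
\tilde\Omega(t)=\int_0^\infty\frac1{2\pi j}\int_{\operatorname{Re}s=\xi_0}e^{st}\,\frac{1-2s}{1+2s}\,e^{-\sigma(1-2s)H(s)}\,ds\,d\sigma.
$$
The exchange of integrals is justified by (10), since $\int d\omega/\Delta<\infty$.

For each $\sigma>0$, the inner integrand is holomorphic in the strip and has Gaussian decay in $\omega$. We may therefore move its line of integration to
$$
\xi=\xi_0\,\frac{\sigma-t}{\sigma+t}.
$$
On this line $|1-2s|/|1+2s|\le11/9$, and
$$
\xi(t-\sigma)+2\sigma\xi^2\le-\frac{\xi_0}2\,\frac{(\sigma-t)^2}{\sigma+t}\le-\frac{\xi_0}2\big(\sqrt\sigma-\sqrt t\big)^2.
$$
Integrating (10) first in $\omega$ and then in $\sigma$ gives
$$
\|\tilde\Omega(t)\|\le\frac{11N^\kappa}{18\pi}\int_0^\infty\sqrt{\frac{2\pi}{\epsilon\sigma}}\;e^{-\xi_0(\sqrt\sigma-\sqrt t)^2/2}\,d\sigma
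\le\frac{22N^\kappa}{9\sqrt{\epsilon\xi_0}}\le\frac{11N^\kappa}\epsilon.
$$

*Step 4: removing the smoothing.* Let $Z=\frac14I+sI+s^2T$. Then
$$
H^{-1}=Z^{-1}+(1+2s)Z^{-1}\big(\tfrac14I-Q\big)\frac{H^{-1}}{1+2s}.
$$
Each diagonal entry of $Z$ factors as $\frac14(1+t_+s)(1+t_-s)$, with $t_\pm=2\pm2\sqrt{1-T_i}$. Here $t_+\ge2$ and $t_-\ge0$. Hence each diagonal entry of $Z^{-1}$ is the transform of a function bounded by $2$, and each diagonal entry of $(1+2s)Z^{-1}$ is the transform of a positive measure of mass $4$.

Also $\|\frac14I-Q\|\le\max\{\frac14,2\gamma\}=\ell'$. Therefore
$$
\Gamma\le2+44\ell'N^\kappa/\epsilon\le46\ell'N^\kappa/\epsilon. \qquad\Box
$$

### 3.4 Upper Bound for Radial Topologies

The next bound holds for any lag.

**Theorem 3:** *For every $\ell'>\ell$ there is a constant $C$, depending only on $\ell$ and $\ell'$, such that every admissible radial microgrid with $n$ dynamic buses and size at most $N$ satisfies*
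$$
\Gamma\le C\,n\sqrt N\,e^{g_{\ell'}(a)\,n}.
$$

**Proof:** Write $g=g_{\ell'}(a)$. We first show that
$$
\|H(s)^{-1}\|\le\frac{2|\mu|}\Delta\sqrt N\,e^{gn}\qquad(0<\xi\le\xi_0). \tag{11}
$$
For $h\ge1$, this follows from Lemma 4(a) and (9). Otherwise let $c_0+\eta u$ be the tangent to $f$ at $u=a$. By Lemma 2, it lies above $f$, with $0<\eta\le1$ and $c_0+\eta a\le g$.

*Case 1: $c_0<0$.* Put $a'=\min\{a,-c_0/\eta\}$ and $\nu_i=d_ie^{2(1-a'/a)\psi_i}$. Then $f(u)\le\eta(u-a')$. By (2),
$$
\nu_iq_{ik}\le e^{2a'}\nu_kq_{ki},\qquad \frac{\sum\nu_i}{\min\nu_i}\le Ne^{2(a-a')n}.
$$
Since $\eta(a-a')=\max\{0,c_0+\eta a\}\le g$, Lemma 4(b) and (9) give (11).

*Case 2: $c_0\ge0$.* We adapt the weights to the solution. Put $\nu_i=d_ie^{2\psi_i}$, so that $\nu_iq_{ik}=\nu_kq_{ki}$. Let
$$
F(u)=\min\{u,\ c_0+\eta u\}.
$$
This is an increasing concave bijection of $[0,\infty)$, so it is subadditive. Moreover $f(u)\le F(u)\le u$.

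Let $\|H(s)x\|\le1$, and put $r_*=2|\mu|/\Delta$. Call $r_*$ and the nonzero numbers $|x_i|$ *levels*. Define $U$ on the levels by $U(r_*)=0$ and
$$
U(r')-U(r)=F^{-1}\big(\log(r'/r)\big)
$$
for consecutive levels $r<r'$. Take $G_i=\nu_ie^{2U(|x_i|)}$.

If $|x_i|\ge|x_k|>0$, the number $u$ in (7) is $U(|x_i|)-U(|x_k|)\ge0$. Summing over the intervening gaps and using subadditivity gives
$$
f(u)\le F(u)\le\log|x_i/x_k|\le u.
$$
So the weights are compatible with $x$. Lemma 3 yields $\Delta\sum G_i\le|\mu|\sum G_i/|x_i|$, that is,
$$
\sum_iG_i\Big(2-\frac{r_*}{|x_i|}\Big)\le0.
$$
A term with $|x_i|\ge r_*$ is at least $G_i$. If $|x_i|<r_*$, then $U(|x_i|)\le\log(|x_i|/r_*)$, so the term is at least $-\nu_i$. Consequently, when $\|x\|>r_*$,
$$
e^{2U(\|x\|)}\le\frac{\sum\nu_i}{\min\nu_i}\le Ne^{2an}.
$$
There are at most $n$ gaps above $r_*$. Applying $F(u)\le c_0+\eta u$ to each gives
$$
\log\frac{\|x\|}{r_*}\le c_0n+\eta\,U(\|x\|)\le gn+\tfrac12\log N.
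$$
This proves (11), including invertibility.

*Passage to the time domain.* The polynomial $\det H$ has no zeros with $\xi>0$, by the symmetrization used in [1]. Indeed, if $H(s)x=0$ with $x\ne0$, multiply by $x^*\operatorname{diag}(d_ie^{2\psi_i})$. This gives an equation for $s$ of degree at most two, with nonnegative coefficients and a positive linear coefficient.

For $0<\xi\le\xi_0$, we have $|\mu|\le2(1+\omega^2)$ and $\Delta\ge\frac\xi2(1+\omega^2)$. Take a real vector $b$ with $\|b\|\le1$, and let $\rho(s)=(H(s)^{-1}b)_i$. By (11),
$$
|\rho(s)|\le8\sqrt N\,e^{gn}/\xi.
$$
On a vertical line, the real and imaginary parts of $\rho$ are rational functions of $\omega$ of degree at most $4n$. Each is constant or takes every value at most $4n$ times. Hence $\int|\rho'|\,d\omega\le16n\sup_\omega|\rho|$.

The function $t\dot x_i(t)$ has transform $-\rho'$. For $t\ge1/\xi_0$, inversion on the line $\xi=1/t$ therefore gives
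$$
|\dot x_i(t)|\le56\,n\sqrt N\,e^{gn}.
$$
For $t\le1/\xi_0$, equation (3) gives $\|\dot x(t)\|\le1+\ell'\int_0^t\|\dot x\|$. Gronwall's inequality then yields $\|\dot x(t)\|\le e^{\ell'/\xi_0}$. $\Box$

### 3.5 Worst-Case Feeders

Fix $A\ge a$ and $B=\tanh A$. The *$A$-feeder* is a path of $n$ inverter buses, without load damping, with
$$
T_i=\tau,\qquad d_i=e^{2(A-a)(i-1)},\qquad
w_{i,i+1}=\gamma d_i\frac{1+B}2,\qquad w_{i+1,i}=\gamma d_{i+1}\frac{1-B}2.
$$
Every line has asymmetry $a$, and $Q_{ii}\le\gamma$, so the feeder is admissible. For $A=a$ we realize it with identical inverters, voltages and lines, and call it the *uniform feeder*.

**Theorem 4:** *If $\ell B^2>1$, there is a $c>0$ such that, for all large $n$, the $A$-feeder satisfies*
$$
\Gamma\ge\sup_t|\Omega_{1n}(t)|\ge\frac cn\,e^{g_\ell(A)\,n}.
$$

**Proof:** Choose the time unit so that $\tau=1$ and $\gamma=\ell/2$. Put $z=s+s^2$ and $\lambda=1+z/\gamma$, and define $\chi$ by $\cosh\chi=\lambda\cosh A$.

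The matrix $Q$ annihilates constant vectors. On the differences $x_i-x_{i+1}$, it acts as a tridiagonal Toeplitz matrix with diagonal $\gamma$ and off-diagonals $-\gamma(1\pm B)/2$. Hence
$$
\det H=z\Big(\frac\gamma{2\cosh A}\Big)^{n-1}\frac{\sinh n\chi}{\sinh\chi}.
$$
The corner cofactor is $(\gamma(1+B)/2)^{n-1}$, so
$$
\big(H(s)^{-1}\big)_{1n}=\frac{e^{(n-1)A}\sinh\chi}{z\,\sinh n\chi}. \tag{12}
$$

Since $\ell B^2>1$, we have $\zeta>0$ and $B^2-\zeta^2=(1+\zeta)/\ell$. At $s_*=j\sqrt{\ell\zeta/2}$, we find $\lambda=1-\zeta+j\sqrt{2\zeta/\ell}$. Thus
$$
\frac{(\operatorname{Re}\lambda)^2}{1-\zeta^2}+\frac{(\operatorname{Im}\lambda)^2}{B^2-\zeta^2}=\frac{1-\zeta}{1+\zeta}+\frac{2\zeta}{1+\zeta}=1.
$$
By (6), this says that $|\operatorname{Re}\chi|=A-g_\ell(A)$.

Because $\lambda$ is not real, $\sinh\chi\ne0$ and $\chi$ can be chosen analytic near $s_*$. Evaluate (12) at $s=s_*+1/n$ and use $|\sinh n\chi|\le e^{n|\operatorname{Re}\chi|}$. The modulus of (12) is then at least $ce^{g_\ell(A)n}$. As a Laplace transform evaluated at real part $1/n$, it is at most $n\sup_t|\Omega_{1n}(t)|$. $\Box$

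These examples do not need a large total angle drop. Replace each line by a lossy line of asymmetry $a$, a constant-power bus, and a lossless line with the opposite angle difference. After scaling the two impedances, the reduced matrix is unchanged and all inverter buses have the same equilibrium angle.

**Proof of Theorem 1:** (i) Apply Theorem 2 with $\ell'=1$, noting that $\kappa_1=0$.

(ii) Since $\ell>1$, we have $g_\ell(A)>0$ for large $A$, so $\kappa_\ell>0$. For $\ell<\ell'<\beta^{-2}$, Theorem 2 gives
$$
\limsup_{N\to\infty}\frac{\log\Gamma_{\rm all}(N)}{\log N}\le\kappa_{\ell'}\le\tfrac12.
$$
The formula for $g$ is continuous in $(\ell,B)$ for $B\in[\beta,1]$. Thus $g_{\ell'}\to g_\ell$ uniformly on $[a,\infty)$ as $\ell'\downarrow\ell$. For $\ell'$ near $\ell$, these functions all vanish on a fixed interval to the right of $a$. Therefore $\kappa_{\ell'}\to\kappa_\ell$.

Conversely, fix $A>a$ with $g_\ell(A)>0$. There is an $A$-feeder of size at most $N$ with $n=\frac{\log N}{2(A-a)}-O(1)$. Theorem 4 gives
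$$
\liminf_{N\to\infty}\frac{\log\Gamma_{\rm rad}(N)}{\log N}\ge\frac{g_\ell(A)}{2(A-a)}.
$$
Taking the supremum over $A$ completes this part.

(iii) For the upper bound, use Theorem 3 with $n\le N$ and let $\ell'\downarrow\ell$. For the lower bound, use Theorem 4 with $A=a$ and $n=\lfloor N\rfloor$.

Finally, close a uniform feeder of $q$ inverters into a ring, using the sections with zero angle drop described above. Then $Q$ has the eigenvalue
$$
\Lambda=\gamma\Big(1-\cos\frac{2\pi}q-j\beta\sin\frac{2\pi}q\Big).
$$
The equation $\tau s^2+s+\Lambda=0$ has a root in the open right half-plane if $\tau(\operatorname{Im}\Lambda)^2>\operatorname{Re}\Lambda$ [1, Lemma 3]. This inequality reads $\ell\beta^2\cos^2(\pi/q)>1$, and it holds for large $q$. The ring then has $\Gamma=\infty$. $\Box$

The exponential regime also has a nonlinear consequence.

**Corollary 1:** *Let $\ell\beta^2>1$, and fix the inverter and line data of the uniform feeder. There are $c,\varepsilon_0>0$ such that, for all large $n$, the nonlinear model (1) has a solution that starts within $e^{-cn}$ of the stable equilibrium, in all angles and frequencies, and later has a frequency deviation of at least $\varepsilon_0$.*

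**Proof:** At interior buses the deviations obey
$$
\tau\ddot x_i+\dot x_i=P_+(x_i-x_{i+1})+P_-(x_i-x_{i-1}).
$$
The functions $P_\pm$ are smooth, bounded and globally Lipschitz, and vanish at zero. Each end bus omits one term.

Solutions on $\mathbb Z$ with spatial period $q$ form a finite-dimensional system. Its linearization is the ring above, which is unstable for a fixed large $q$. The unstable manifold theorem gives a nonconstant solution $x^*$ such that $(x^*,\dot x^*)\to0$ exponentially as $t\to-\infty$. After a fixed time shift, $|\dot x^*_{i_0}(0)|=2\varepsilon_0>0$ for some $i_0$. By periodicity, we may take $i_0$ within $q$ of $n/2$.

Start the feeder at time $-t_0$ with the data of $x^*$, and let
$$
E(t)=\max_ie^{-|i-i_0|}\big(|x_i-x_i^*|+|\dot x_i-\dot x_i^*|\big).
$$
The two systems differ only at the ends. Hence $E(t)\le C\int_{-t_0}^t(E+e^{-n/2})\,dt'$, with $C$ independent of $n$. For $t_0=n/(4C)$, Gronwall's inequality gives $E(0)\le e^{-n/4}$. So $|\dot x_{i_0}(0)|\ge\varepsilon_0$ for large $n$, while the initial data are exponentially small in $n$. $\Box$

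Reshaping the filter at a fixed mean lag cannot raise either threshold.

**Corollary 2:** *In the $A$-feeder, replace every filter by the delay $\mathcal F(s)=e^{-\tau s}$, or by a common stable proper real rational filter with $\mathcal F(s)=1-\tau s+O(s^2)$. If $\ell B^2>1$, the overshoot is at least $e^{cn}$, possibly infinite, for some $c>0$ and all large $n$.*

**Proof:** Take $\tau=1$. Formula (12) holds with $z=s/\mathcal F(s)$. For $s=j\omega$ with small $\omega\ne0$, $\lambda$ is not real and
$$
(\operatorname{Re}\lambda)^2+\frac{(\operatorname{Im}\lambda)^2}{B^2}=1-\frac{4\omega^2}\ell\Big(1-\frac1{\ell B^2}\Big)+O(|\omega|^3)<1.
$$
Thus $|\operatorname{Re}\chi|<A$. This persists at a nearby fixed $s$ with $\operatorname{Re}s>0$. There the modulus of (12) grows exponentially in $n$, and it is at most $\Gamma/\operatorname{Re}s$. $\Box$

**Discussion:** The number $g_\ell(A)$ is the largest logarithmic gain per bus of a wave in a chain with effective asymmetry $A$. Losses supply asymmetry $a$ at no cost in size. Any further asymmetry must come from a geometric taper of the dampings, which multiplies the size by $e^{2(A-a)}$ per bus. The exponent $\kappa_\ell$ is the best ratio of gain to cost. Once losses alone give positive gain, the growth becomes exponential. In the worst-case feeders the disturbance travels against the power flow. The threshold $\ell\beta^2=1$ is a network analogue of Whitham's stability condition for relaxing waves [16].

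## 4. Numerical Illustration

The following values are evaluations of the formulas above. Take $\gamma=5\ \mathrm{s}^{-1}$ and $\beta=0.2$, which corresponds to $R/X=2$ and an angle difference of about $5.7^\circ$ between adjacent dynamic buses. The two filter limits are $0.1$ s and $2.5$ s.

| Filter bound $\tau$ | $\ell$ | Worst radial overshoot | Worst overshoot, any topology |
|---|---|---|---|
| 0.05 s | 0.5 | bounded in $N$ | bounded in $N$ |
| 1 s | 10 | $N^{\kappa+o(1)}$, $\kappa\approx0.26$ | same exponent |
| 10 s | 100 | $e^{(g+o(1))N}$, $g\approx0.093$ | infinite for large $N$ |

In the last row every admissible radial network is stable. Asymptotically, however, the overshoot of a uniform feeder grows tenfold for about every 25 inverters added.

## 5. Conclusion

For the linearized constant-voltage model without critical lines, lossy radial microgrids have two sharp worst-case filter limits, $\tau=1/(2\gamma)$ and $\tau=1/(2\gamma\beta^2)$. The overshoot is bounded below the first, polynomial in size between them, and exponential above the second. Radial topology does not move these limits. Above the second, it replaces possible instability by exponential amplification.

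Several questions remain open. At $\ell=1$, Theorem 2 bounds the overshoot by $N^{o(1)}$, and at $\ell=\beta^{-2}$, Theorem 3 bounds the radial overshoot by $e^{o(N)}$; the exact orders at these two values are not determined here. The constant 46 has not been optimized, and a particular network may behave much better than the worst case. The upper bounds concern the linearized dynamics, so extending them to finite disturbances and to voltage droop is a natural next step.
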